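# Fair Rent Division: One Allocation for Many Fairness Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In rent division, $n$ agents with quasi-linear utilities share $n$ rooms and a fixed rent. Gangam, Taherijam and Vazirani optimized several fairness objectives over the envy-free (EF) allocations that respect room rent bounds and room-specific budgets, and observed that these objectives can disagree. We ask how close one such allocation can come to being optimal for a whole class of objectives.

Whenever a feasible EF allocation exists, we compute in polynomial time one whose distance from equal utilities is within a factor $1+\coth 1\approx 2.313$ of the best feasible distance, in *every symmetric norm simultaneously*. This constant is optimal, even when the only constraint is one agent's budget. With no budgets or bounds, the optimal constant is $2$.

If budgets do not exceed valuations, the optimal simultaneous factor for all nonnegative, nondecreasing, symmetric concave welfare functions is $\kappa\ln n\pm O(1)$, where $\kappa\approx0.407$. For both classes, the maximin and leximin allocations can lose a factor linear in $n$.

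## 1 Introduction

A rent division is envy-free if every agent likes her own room, at its rent, at least as much as any other room at its rent. There are usually many such divisions, so a platform such as Spliddit needs a second criterion to choose among them.

Gangam, Taherijam and Vazirani [5] study this choice when each room has lower and upper bounds on its rent and each agent has a budget for each room. They consider maximin utility, leximin utility, and minimum absolute and relative spread. Their final example shows that the leximin allocation need not minimize the spread. How serious can a disagreement between objectives be? If the tenants cannot agree on an objective, is there an allocation that is nearly optimal whichever one they have in mind?

Call an allocation *feasible* if it is EF and respects all bounds and budgets. We assume that one exists, and all comparisons are among feasible allocations. These all have the same average utility, so a natural measure of unfairness is the distance of the utility vector from that average. The $\ell_\infty$ norm measures the worst individual deviation, the $\ell_2$ norm the standard deviation, and the $\ell_1$ norm the money that would have to change hands to reach equality. Alternatively, one can maximize a concave welfare function, such as the minimum utility or the Nash welfare.

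The choice matters. In Example 1, all four objectives of [5] select the same allocation, and its $\ell_1$ distance is $n/4$ times that of another EF allocation. Nevertheless, a good compromise always exists. Put
$$\alpha=1+\coth 1=2+\frac{2}{e^2-1},\qquad \kappa=\max_{\xi>0}\frac{(1-e^{-\xi})^2}{\xi}.$$
The table gives the best worst-case factor that one allocation can guarantee for all objectives in a class. Every upper bound is achieved in polynomial time.

| Objectives | Constraints | Best factor | Theorems |
|---|---|---|---|
| Symmetric norms | bounds and budgets | $\alpha$ | 1, 2 |
| Symmetric norms, or all dispersion measures | none | $2$ | 3 |
| Dispersion measures | bounds and budgets | between $\alpha$ and $3$ | 2, 3 |
| Welfare functions | bounds, and budgets at most valuations | $\kappa\ln n\pm O(1)$ | 4 |

Dispersion measures, defined in Section 3.3, include the symmetric norms, the absolute spread and the Gini mean difference.

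**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 determines the constant for symmetric norms. Section 5 analyzes the minimum-variance allocation, and Section 6 treats welfare functions. Statements marked † are proved in Appendix A.

## 2 Related Work

Without constraints, EF allocations exist [1, 14] and can be found in polynomial time [8]. Gal et al. [4] showed that a maximin EF allocation then also minimizes the spread. Procaccia, Velez and Yu [11] added one budget per agent, and [5] added room-specific budgets and rent bounds. We use their reduction to a single room assignment. We know of no earlier simultaneous guarantee for the classes above in rent division.

Simultaneous approximation has been studied in resource allocation, scheduling and clustering [2, 6, 9]. Goel and Meyerson [6] reduce it to sums of extreme coordinates and compute the best factor for a given instance by linear programming. Our algorithm is theirs, and our contribution is the worst-case value of this factor. For concave welfare over convex sets, they give a bound logarithmic in the ratio of the best average utility to the best minimum utility. In rent division this ratio is not bounded in terms of $n$.

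For symmetric norms, general polyhedra can force a factor $\Omega(\sqrt n)$; see Gupta, Moondra and Singh [7]. Exact simultaneous optimality is closely tied to submodularity [3, 13].

Two proofs borrow further ideas. The averaging argument of Section 5 is related to Yang and Barber's analysis of isotonic projection [15]. The proof of Theorem 4 averages optimal solutions as in [6], and tracks values and slopes together as in Radzik's analysis of Newton's method [12].

## 3 Preliminaries

### 3.1 Rent Division Problem

An instance consists of valuations $v_{ij}\ge0$, a total rent $R$, budgets $b_{ij}$, and rent bounds $l_j,u_j$. Budgets and bounds may be infinite. An allocation $(\sigma,r)$ is a bijection $\sigma$ from agents to rooms and a vector $r\in\mathbb R^n$ with sum $R$. Agent $i$ receives utility $x_i=v_{i\sigma(i)}-r_{\sigma(i)}$.

The allocation is *EF* if $x_i\ge v_{ij}-r_j$ for all $i,j$. It is *feasible* if, in addition, $l_j\le r_j\le u_j$ and $r_{\sigma(i)}\le b_{i\sigma(i)}$ for all $i,j$. Running times refer to rational input. We write $a^+=\max\{a,0\}$.

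### 3.2 Feasible utility vectors

**Definition 1.** A *difference polytope* is a nonempty bounded set of the form
$$X=\Big\{x\in\mathbb R^n:\ x_i-x_j\ge\delta_{ij},\quad \underline x_i\le x_i\le\overline x_i,\quad \textstyle\sum_i x_i=T\Big\},$$
where the bounds may be infinite.

Translates and negatives of difference polytopes are again difference polytopes.

**Lemma 1** ([5, 11]). One can compute in polynomial time an assignment $\sigma$ such that, whenever $(\pi,r)$ is feasible, $(\sigma,r)$ is feasible with the same utilities. The feasible utility vectors, if any exist, form a difference polytope.

*Proof.* We include the argument for completeness. Let $G$ be the bipartite graph of agent–room pairs that occur in some assignment of maximum total value. Suppose $(\pi,r)$ is EF. Comparing total utilities shows that $\pi$ has maximum value, and that every edge $ij$ of $G$ attains $\max_{j'}(v_{ij'}-r_{j'})$.

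Fix an EF rent vector $r^0$ for the unconstrained instance. Then $r-r^0$ is constant on the rooms of each component of $G$. In each component, let $\sigma$ be a perfect matching that maximizes the least value of $b_{ij}-r^0_j$ on its edges. If $\pi$ respects the budgets at $r$, so does $\sigma$. Since $\sigma$ uses only edges of $G$, it is EF at $r$ with the same utilities.

Substituting $r_{\sigma(i)}=v_{i\sigma(i)}-x_i$ in the constraints gives a difference polytope. ∎

Our lower bounds use *grouped instances*.

**Lemma 2.** Partition the agents into groups, with $g(i)$ the group of agent $i$. Fix offsets $h_i\ge0$, a number $C>0$ and a total $T$. There is an unconstrained instance whose EF utility vectors are exactly the vectors
$$x_i=h_i+t_{g(i)}\qquad\text{with}\qquad \textstyle\sum_ix_i=T,\quad |t_g-t_{g'}|\le C\ \text{ for all }g,g'.$$

*Proof.* Group the rooms in the same way as the agents. Let $v_{ij}=h_i+C$ if $g(i)=g(j)$, and $v_{ij}=h_i$ otherwise. An EF assignment maximizes total value, so it keeps every agent in her group. Envy-freeness then says that each group has a common rent $C-t_g$, and that these rents differ by at most $C$. Take $R=\sum_ih_i+nC-T$. ∎

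We always take $C$ large enough to admit the vectors we exhibit. A budget for one agent is a lower bound on the $t_g$ of her group. When only deviations from the mean matter, offsets may be negative, since a constant can be added to all of them.

### 3.3 Fairness objectives

Let $\mu$ be the common mean of the feasible utility vectors. The *deviation* of $x$ is $d=x-\mu\mathbf 1$. We consider three classes of objectives.

- A *symmetric norm* of $d$ is a norm invariant under permutations and sign changes of the coordinates.
- A *dispersion measure* is any permutation-invariant seminorm of $d$. Examples beyond symmetric norms are the spread $\max_id_i-\min_id_i$ and the Gini mean difference $n^{-2}\sum_{i,j}|d_i-d_j|$.
- A *welfare function* is a permutation-invariant, concave, nondecreasing map $W:\mathbb R^n_+\to\mathbb R_+$, evaluated at $x$.

The first two are minimized and the third is maximized. A feasible allocation is a *simultaneous $\beta$-approximation* for a class if it is within a factor $\beta$ of the feasible optimum for every objective in the class.

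For real $k\ge0$, let
$$N_k(x)=\max\{z\cdot x:\ \|z\|_\infty\le1,\ \|z\|_1\le k\}.$$
For $k=1,\dots,n$, this is the symmetric norm that sums the $k$ largest values of $|x_i|$. Let $S_k(x)$ be the sum of the $k$ smallest coordinates of $x$, which is a welfare function. We use two standard facts about majorization.

**Lemma 3** ([6, 10]). Let $\beta\ge1$.

1. If $N_k(x)\le\beta N_k(x')$ for $k=1,\dots,n$, then $\|x\|\le\beta\|x'\|$ for every symmetric norm.
2. If $x,x'\ge0$ and $\beta S_k(x)\ge S_k(x')$ for $k=1,\dots,n$, then $\beta W(x)\ge W(x')$ for every welfare function.

## 4 Envy-free rents for all symmetric norms

Algorithm 1 finds the best simultaneous factor for the given instance. Steps 2 and 3 are linear programs of polynomial size, because
$$N_k(d)=\min_{\theta\ge0}\Big(k\theta+\sum_i(|d_i|-\theta)^+\Big).$$

> **Algorithm 1: AllNorms-EF-Rents**
>
> **Input:** An instance that has a feasible allocation.
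> **Output:** A feasible allocation with the least simultaneous factor for symmetric norms.
>
> 1. Compute the assignment $\sigma$ of Lemma 1 and the polytope $X$ of feasible deviations.
> 2. For $k=1,\dots,n$, compute $\gamma(k)=\min_{d\in X}N_k(d)$.
> 3. Minimize $\beta\ge1$ subject to $d\in X$ and $N_k(d)\le\beta\gamma(k)$ for all $k$.
> 4. **Return** $\sigma$ and the rents $r_{\sigma(i)}=v_{i\sigma(i)}-\mu-d_i$.

**Theorem 1.** Every difference polytope $X$ contains a point $x$ such that $\|x\|\le\alpha\|x'\|$ for all $x'\in X$ and all symmetric norms. Hence, on every instance with a feasible allocation, Algorithm 1 returns a simultaneous $\alpha$-approximation for symmetric norms in polynomial time.

The proof is by duality. We decompose an arbitrary linear objective into pieces, each of which certifies a lower bound on some $N_k$.

### 4.1 Certificates from the tight constraints

For real $k\ge0$, put $\gamma(k)=\min_{x\in X}N_k(x)$. This function is concave and nondecreasing, with $\gamma(0)=0$. Its right derivative $\gamma'$ is finite, since $\gamma(k)\le k\|x\|_\infty$ for any $x\in X$.

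Fix $y\in\mathbb R^n$, and let $x^*$ minimize $y\cdot x$ over $X$. Add a dummy coordinate $x_0=0$, so that every inequality defining $X$ reads $x_i-x_j\ge\delta_{ij}$ with $i,j\in\{0,\dots,n\}$. Draw an arc $i\to j$ if this inequality is tight at $x^*$. In rent division, this is the envy graph with one extra vertex for the bounds and budgets.

Linear programming duality gives a number $\lambda$ and a nonnegative flow on these arcs with net outflow $y_i-\lambda$ at each agent $i$. Replacing $(X,y)$ by $(-X,-y)$ if necessary, we assume $\lambda\ge0$. This changes neither $\gamma$ nor $y\cdot x^*$.

Discard cycles, and decompose the flow into paths from vertices of positive net outflow to vertices of negative net outflow. We use these paths to split the agents into weighted copies, called *atoms*.

- A path carrying $f$ from agent $i$ to agent $j$ creates a *pair*. Its high atom $H$ is a copy of $i$ with weight $w_H=f/(y_i-\lambda)$. Its low atom $L$ is a copy of $j$ with weight $w_L=f/(\lambda-y_j)$.
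- A path carrying $f$ from $i$ to $0$ creates a *floor atom*, a copy of $i$ with weight $f/(y_i-\lambda)$.
- A path carrying $f$ from $0$ to $j$ creates a *ceiling atom*, a copy of $j$ with weight $f/(\lambda-y_j)$.
- An agent with $y_i=\lambda$ creates a pair consisting of two copies of herself, each with weight $1/2$.

The atoms of each agent have total weight $1$. We regard vectors in $\mathbb R^n$ as functions on atoms, and write $\langle z\rangle$ for the weighted sum of a function $z$ over all atoms. On every pair, $y$ has weighted mean $\lambda$.

**Definition 2.** A function $z$ on atoms is a *certificate* of level $c$ if:

- on each pair, $z$ has weighted mean $c$ and $z(H)\ge c$;
- on floor atoms, $z\ge c$;
- on ceiling atoms, $z\le c$.

**Lemma 4.** If $z$ is a certificate with $|z|\le\alpha$, then $\langle zx^*\rangle\le\alpha\,\gamma(\langle|z|\rangle/\alpha)$.

*Proof.* Let $x\in X$ and $\Delta=x-x^*$, with $\Delta_0=0$. Every arc $i\to j$ satisfies $\Delta_i\ge\Delta_j$. Thus $\Delta(H)\ge\Delta(L)$ on pairs, $\Delta\ge0$ on floor atoms, and $\Delta\le0$ on ceiling atoms.

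Since $\langle\Delta\rangle=0$, we have $\langle z\Delta\rangle=\langle(z-c)\Delta\rangle$. A pair contributes $w_H(z(H)-c)(\Delta(H)-\Delta(L))\ge0$ to this sum, and every other atom also contributes a nonnegative amount. Therefore
$$\langle zx^*\rangle\le\langle zx\rangle\le\alpha N_{\langle|z|\rangle/\alpha}(x).$$
The second inequality follows by averaging $z$ over the atoms of each agent and using the definition of $N_k$. Now minimize over $x$. ∎

Let $k(s)=|\{i:|y_i|>s\}|$. The main step is the following decomposition.

**Lemma 5.†** There are certificates $z_s$ for $s\ge0$, measurable in $s$ and zero for large $s$, such that

1. $\int_0^\infty z_s\,ds=y$;
2. $|z_s|\le2$ for all $s$;
3. $\int_s^\infty\langle|z_\tau|\rangle\,d\tau\le\alpha\int_s^\infty k(\tau)\,d\tau$ for all $s\ge0$.

*Proof of Theorem 1.* Put $\nu(s)=\langle|z_s|\rangle/\alpha$. By Lemmas 4 and 5 and the concavity of $\gamma$,
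$$\frac{y\cdot x^*}{\alpha}\le\int_0^\infty\gamma(\nu(s))\,ds\le\int_0^\infty\gamma(k(s))\,ds+\int_0^\infty\gamma'(k(s))\big(\nu(s)-k(s)\big)\,ds .$$
The step function $s\mapsto\gamma'(k(s))$ is nonnegative and nondecreasing, so it is a nonnegative combination of indicators of half-lines $[s,\infty)$. By Lemma 5(3), the last integral is at most $0$. Hence, for every $y$,
$$\min_{x\in X}y\cdot x\le\alpha\int_0^\infty\gamma(k(s))\,ds.\tag{1}$$

Let $Q=\{x:N_k(x)\le\alpha\gamma(k)\text{ for }k=1,\dots,n\}$. Given $y$, form a vector by placing $\alpha(\gamma(k)-\gamma(k-1))$ at the coordinate with the $k$-th largest $|y_i|$, with the sign of $y_i$. This vector lies in $Q$, because the increments of $\gamma$ are nonnegative and nonincreasing. Its inner product with $y$ equals the right side of (1).

So no linear function strictly separates the compact convex sets $X$ and $Q$, and they intersect. Lemma 3 completes the proof. ∎

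**Remark.** The feasible rent vectors also form a difference polytope. Theorem 1 therefore applies equally to the distance of the rents from any target, such as an equal split or last year's rents.

### 4.2 A matching lower bound with one budget

**Theorem 2.** For every $\beta<\alpha$, there is an instance that has feasible allocations but no simultaneous $\beta$-approximation for symmetric norms. It has no rent bounds, and only one agent has a budget, which is the same for all rooms.

*Proof.* Take integers $J\ge3$ and $K\ge2$. Put $q=J/(J-2)$ and $k_j=K^{J-j}$. Summing a geometric series gives
$$Jq^j-2\sum_{i=1}^jq^i=J\qquad(1\le j\le J).\tag{2}$$

We build a grouped instance. Groups $1,\dots,J$ have $k_1$ agents each. In group $j$, exactly $k_j$ agents are *outliers* with offset $-2q^j$. Group $0$ has $\lceil B\rceil$ agents, where $B=k_1J+2\sum_jk_jq^j$. All agents other than the outliers have offset $0$.

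We work with the shortfall $-d$. In group $j$ it equals some number $t_j$ for ordinary agents and $t_j+2q^j$ for outliers. Give one agent of group $0$ the budget that enforces $t_0\le-B/\lceil B\rceil$. Shortfalls sum to zero, so this is equivalent to
$$\sum_{j=1}^Jt_j\ge J.\tag{3}$$
When (3) is tight, $|t_0|\le1$.

For a fixed $j$, set $t_i=q^j-2q^i$ for $1\le i\le j$ and $t_i=q^j$ for $i>j$. By (2), this satisfies (3) with equality. Every shortfall has absolute value at most $q^j$, except those of the outliers in groups $i>j$. There are at most $k_j/(K-1)$ of these, each at most $3q^J$. Thus
$$\gamma(k_j)\le(1+\eta)k_jq^j,\qquad\text{where }\eta=\frac{3q^J}{K-1}.$$

Now consider any simultaneous $\beta$-approximation. Applying $N_{k_j}$ to the outliers of group $j$ gives $t_j+2q^j\le\beta(1+\eta)q^j$. Summing over $j$ and using (3) and (2),
$$\beta(1+\eta)\ge2+\frac{J}{\sum_jq^j}=2+\frac{2}{q^J-1}.$$
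Let $K\to\infty$ and then $J\to\infty$. Since $q^J\to e^2$, the resulting lower bound on $\beta$ tends to $\alpha$. ∎

## 5 Envy-free rents that minimize the variance of utilities

A simpler rule covers a larger class of objectives. A *minimum-variance allocation* minimizes $\|d\|_2$ over feasible allocations. By Lemma 1, one convex quadratic program finds it in polynomial time.

**Theorem 3.** Suppose a feasible allocation exists.

1. A minimum-variance allocation is a simultaneous $3$-approximation for dispersion measures. Its spread is at most twice the minimum.
2. With no budgets or rent bounds, it is a simultaneous $2$-approximation for dispersion measures.
3. With no budgets or rent bounds, no factor below $2$ can be guaranteed, even for the two norms $\ell_1$ and $\ell_\infty$.

*Proof.* Let $\Pi$ be the Euclidean projection onto the polytope $X$ of feasible deviations. The minimum-variance deviation is $d^*=\Pi(0)$. Fix $d\in X$ and follow $\Pi$ along the segment from $d$ to $0$.

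The map $\Pi$ is continuous, and the segment splits into finitely many intervals on each of which $\Pi$ is the orthogonal projection onto the affine hull of a face of $X$. Since $\Pi(d)=d$, the vector $d^*$ is a convex combination of vectors $d-Pd$, where $P$ is the orthogonal projector onto the direction space of a face.

Such a space is defined by $\sum_i\Delta_i=0$ and some equations $\Delta_i=\Delta_j$ and $\Delta_i=0$. The equations $\Delta_i=\Delta_j$ partition the agents into classes. Call a class *pinned* if it contains an agent with an equation $\Delta_i=0$. Let $E$ average within each unpinned class, and let $A$ average over all unpinned agents. Both leave pinned coordinates unchanged. Then $P=E-A$, so
$$d-Pd=d-Ed+Ad.$$
The matrices $E$ and $A$ are doubly stochastic, so they are averages of permutation matrices and increase no dispersion measure. This gives the factor $3$. Without constraints, no class is pinned and $Ad=0$, which gives the factor $2$.

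For the spread, the difference between coordinates $i$ and $j$ of $d-Pd$ is $d_i-d_j$ plus a correction. The correction is $0$ if both are pinned, $(Ed)_j-(Ed)_i$ if neither is, and $(Ad)_i-(Ed)_i$ if only $j$ is. In each case its absolute value is at most the spread of $d$.

For part 3, take groups of sizes $m$ and $m^2$. One agent of the first group has offset $1$, and all other offsets are $0$. The deviations are $t$ and $t+1$ in the first group, and $-(mt+1)/m^2$ in the second. Choosing $t=-1/m$ gives $\|d\|_1<2$, and choosing $t=-1/2$ gives $\|d\|_\infty=1/2$. A simultaneous $\beta$-approximation with $\beta\le2$ has $(m-1)|t|\le4$. Hence $\beta\ge2|t+1|\ge2-8/(m-1)$. ∎

## 6 Envy-free rents for all welfare functions

Multiplicative welfare guarantees need nonnegative utilities. Room-specific budgets express this directly: if $b_{ij}\le v_{ij}$, no agent pays more than her room is worth to her.

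Modify Algorithm 1 to work with the polytope $X$ of feasible utility vectors. Compute $P(k)=\max_{x\in X}S_k(x)$, and then maximize $\zeta\le1$ subject to $x\in X$ and $S_k(x)\ge\zeta P(k)$ for all $k$. These are linear programs, since $S_k(x)=\max_\theta\big(k\theta-\sum_i(\theta-x_i)^+\big)$. By Lemma 3, the result has the best simultaneous factor for welfare functions.

**Theorem 4.†**

1. If $b_{ij}\le v_{ij}$ for all $i,j$ and a feasible allocation exists, the modified algorithm returns a simultaneous $(3+\kappa\ln(2n))$-approximation for welfare functions in polynomial time.
2. For every sufficiently large $n$, there is a feasible instance with $b_{ij}=v_{ij}$ and no rent bounds in which every simultaneous $\beta$-approximation for welfare functions has $\beta\ge\kappa\ln n-O(1)$.

The standard objectives can be far from these guarantees.

**Example 1 (Standard objectives vs. total deviation).** Let $n\ge4$ be even, and take two groups of size $n/2$ with no constraints. One agent of the first group has offset $1$, one agent of the second has offset $-1$, and the rest have offset $0$. Choose the total rent so that all EF utilities are positive.

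The deviations are $t,t+1$ in the first group and $-t,-t-1$ in the second, so the extreme deviations are $\pm\max\{|t|,|t+1|\}$. Maximin, leximin, and minimum absolute and relative spread all select $t=-1/2$, where $\|d\|_1=n/2$. At $t=0$, all but two agents have exactly the average utility, and $\|d\|_1=2$.

**Example 2 (Leximin vs. the two worst-off agents).** Take groups of sizes $1$ and $n-1$, with $b_{ij}=v_{ij}$. One agent in each group has offset $0$ and the rest have offset $1$. Choose the total rent so that $t_1+(n-1)t_2=1$. Maximin and leximin select $t_1=t_2=1/n$, where $S_2=2/n$. The feasible choice $t_1=1$, $t_2=0$ has $S_2=1$.

## A Omitted Proofs

### A.1 Proof of Lemma 5

We first choose the levels $c(s)$, then build the certificates, and finally bound their total size. We write $\mathbf 1[\cdot]$ for an indicator.

Let $Z$ be the set of ceiling atoms, $\langle\cdot\rangle_Z$ the weighted sum over $Z$, and $w_F$ the total weight of all other atoms. For a pair, write $p=w_H/(w_H+w_L)\in(0,1)$.

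**Step 1: truncating $y$.** For $\rho\ge0$, define
$$M(\rho)=\rho\,w_F+\langle(y-\lambda+\rho)^+\rangle_Z.$$
This function is convex. It satisfies $M(0)=0$, because $y<\lambda$ on $Z$. Choose $s_0$ to minimize
$$\alpha\langle(y-s)^+\rangle-M(\lambda-s)$$
over $s\in[0,\lambda]$, and put $\rho_0=\lambda-s_0$. Define
$$\tilde y=\begin{cases}\min\{y,\ s_0+\rho_0/p\}&\text{on the high atom of each pair},\\ \lambda&\text{on floor atoms},\\ y&\text{on all other atoms},\end{cases}$$
and let $m(s)=\langle(\tilde y-s)^+\rangle$.

On every pair, $(\tilde y-s_0)^+$ has weighted mean $\rho_0$. Indeed, if $y(L)\ge s_0$, then $p(y(H)-s_0)\le\rho_0$, so $\tilde y=y$ on the pair. If $y(L)<s_0$, then $p(y(H)-s_0)>\rho_0$, so $p(\tilde y(H)-s_0)=\rho_0$. Adding the floor and ceiling atoms gives $m(s_0)=M(\rho_0)$.

Wherever $\tilde y\ne y$, we have $\lambda\le\tilde y<y$. So $\langle(y-s)^+\rangle-m(s)$ is constant on $[0,\lambda]$, and the choice of $s_0$ yields
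$$\alpha m(s)-M(\lambda-s)\ge(\alpha-1)m(s_0)\qquad(0\le s\le\lambda).\tag{4}$$

**Step 2: choosing the levels.** Let $\Phi(\xi)=(e^{2\xi}-1)/(e^2-1)$. This function is convex and increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. It satisfies
$$\Phi'+2(1-\Phi)=\alpha.\tag{5}$$
For $s\ge s_0$, put $\varphi(s)=\Phi(m(s)/m(s_0))$, with $\varphi\equiv0$ if $m(s_0)=0$. Then $\varphi$ is convex, nonincreasing and eventually zero, with values in $[0,1]$. Define
$$\rho(s)=\begin{cases}\lambda-s&s<s_0,\\ \max\{\lambda-s,\ \rho_0\varphi(s)\}&s\ge s_0,\end{cases}\qquad a(s)=\begin{cases}0&s<s_0,\\ 1-\varphi(s)&s\ge s_0.\end{cases}$$

The function $\rho$ is continuous, nonincreasing and eventually zero. It is convex on $[s_0,\infty)$ and its right slope at $s_0$ is at least $-1$, so it is convex on $[0,\infty)$.

Let $c=-\rho'$, using the right derivative. Then $c$ is nonincreasing, takes values in $[0,1]$, and equals $1$ on $[0,s_0)$. Moreover, $\int_s^\infty c=\rho(s)$ and $\rho(0)=\lambda$. The function $a$ is nondecreasing with values in $[0,1]$.

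Put $I(s)=\int_s^\infty a(\tau)\langle\mathbf 1[\tau<\tilde y]\rangle\,d\tau$. We claim that
$$M(\rho(s))+2I(s)\le\alpha m(s)\qquad(s\ge0).\tag{6}$$
Since $\langle\mathbf 1[\tau<\tilde y]\rangle=-m'(\tau)$, integrating (5) gives
$$m(s_0)\varphi(s)+2I(s)=\alpha m(s)\qquad(s\ge s_0).\tag{7}$$
If $m(s_0)=0$, every term in (7) is zero. In either case, $2I(s)\le2I(s_0)=(\alpha-1)m(s_0)$ for all $s\ge0$.

If $\rho(s)=\lambda-s$, then $s\le\lambda$, and (6) follows from (4). Otherwise $s\ge s_0$ and $\rho(s)=\rho_0\varphi(s)$. Convexity of $M$ then gives $M(\rho(s))\le\varphi(s)M(\rho_0)=\varphi(s)m(s_0)$, and (6) follows from (7).

**Step 3: building the certificates.** On every atom, define
$$e_s=a(s)\mathbf 1[s<\tilde y]+\mathbf 1[\tilde y\le s<y]+\mathbf 1[s<-y].$$
For $s\ge0$ the three events are disjoint, so $0\le e_s\le1$. We now define a certificate $z_s$ of level $c(s)$.

*Ceiling atoms.* Put
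$$z_s=c(s)\mathbf 1[y-\lambda+\rho(s)>0]-\mathbf 1[s<-y].$$
Then $-1\le z_s\le c(s)$, and $\int_0^\infty z_s\,ds=y^+-(-y)^+=y$.

*Floor atoms.* Put $z_s=c(s)+\mathbf 1[\lambda\le s<y]$. Then $c(s)\le z_s\le2$, and the integral is $y$.

*Pairs.* We first choose provisional values $z^\circ_s$ with weighted mean $c(s)$ such that
$$c(s)\le z_s^\circ(H)\le2,\qquad z_s^\circ(L)\ge-2,\qquad \int_0^\infty z_s^\circ(H)\,ds\ge y(H).\tag{8}$$

**Case 1: $p>2/3$.** Put $z_s^\circ(L)=-\mathbf 1[s<-y(L)]$. The mean determines $z_s^\circ(H)$, which lies between $c(s)$ and $(2-p)/p<2$. The integral of $z_s^\circ(L)$ is $\min\{y(L),0\}\le y(L)$. Both $\int z_s^\circ\,ds$ and $y$ have mean $\lambda$ on the pair, so the last inequality in (8) follows.

**Case 2: $p\le2/3$.** Put
$$z_s^\circ(H)=\min\{1,c(s)/p\}+e_s(H).$$
This lies between $c(s)$ and $2$. The mean determines $z_s^\circ(L)$, and
$$z_s^\circ(L)\ge-\frac{p}{1-p}\,e_s(H)\ge-2.$$
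Write $Y=\tilde y(H)$. The middle term of $e_s(H)$ integrates to $y(H)-Y$. It therefore suffices to prove
$$\int_0^\infty\min\{1,c(s)/p\}\,ds+\int_0^Ya(s)\,ds\ge Y.$$
Let $s_1=\inf\{s:c(s)<p\}$, so that $s_1\ge s_0$. The first integral equals $s_1+\rho(s_1)/p$, which is enough if $s_1\ge Y$. If $s_1<Y$, we use
$$\rho(s_1)\ge\rho_0(1-a(s_1)),\qquad \rho_0/p\ge Y-s_0\ge Y-s_1,$$
and the monotonicity of $a$. The sum of the two integrals is then at least
$$s_1+(Y-s_1)(1-a(s_1))+(Y-s_1)a(s_1)=Y.$$

So (8) holds in both cases. Since $\int_0^\infty c=\lambda\le y(H)$, each pair has a constant $\theta\in[0,1]$ for which $z_s=\theta z_s^\circ+(1-\theta)c(s)$ integrates to $y(H)$ on $H$. By the mean condition, it integrates to $y(L)$ on $L$. This defines certificates that satisfy properties 1 and 2 and vanish for large $s$.

**Step 4: bounding the total size.** A pair contributes
$$c(s)(w_H+w_L)+2w_L(-z_s(L))^+$$
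to $\langle|z_s|\rangle$. Mixing with $c(s)\ge0$ does not increase the negative part. So $w_L(-z_s(L))^+$ is at most $w_Le_s(L)$ in Case 1, and at most $w_He_s(H)$ in Case 2. Adding the floor and ceiling atoms,
$$\langle|z_s|\rangle\le c(s)\Big(w_F+\langle\mathbf 1[y-\lambda+\rho(s)>0]\rangle_Z\Big)+2\langle e_s\rangle.$$
The first term equals $-\frac{d}{ds}M(\rho(s))$ almost everywhere.

Put $K(s)=\int_s^\infty k(\tau)\,d\tau=\langle(|y|-s)^+\rangle$, and note that $K(s)\ge m(s)$. The definition of $e_\tau$ gives
$$\int_s^\infty\langle e_\tau\rangle\,d\tau=I(s)+K(s)-m(s).$$
Using (6) and $\alpha\ge2$, we conclude that
$$\int_s^\infty\langle|z_\tau|\rangle\,d\tau\le M(\rho(s))+2I(s)+2\big(K(s)-m(s)\big)\le\alpha K(s).$$
This is property 3. ∎

### A.2 Proof of Theorem 4

**Upper bound.** Let $X\subseteq\mathbb R^n_+$ be the difference polytope of feasible utility vectors, with coordinate sum $T$. It suffices to find $x\in X$ with $S_k(x)\ge P(k)/(3+\kappa\ln(2n))$ for $k=1,\dots,n$.

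*A baseline point.* Let $x^{\min}$ and $x^{\max}$ be the coordinatewise minimum and maximum of $X$. Difference inequalities and coordinate bounds are preserved by coordinatewise minima and maxima, so both vectors satisfy them. If $\sum_ix_i^{\min}=T$, then $X$ is a single point and we are done. Otherwise, rescale so that $T-\sum_ix_i^{\min}=1$.

For $h\ge0$, the vector $\min\{x^{\min}+h\mathbf 1,\ x^{\max}\}$ also satisfies the inequalities of $X$. Its sum is at most $T$ at $h=1/n$ and at least $T$ for large $h$. So some $h\ge1/n$ gives a point $\hat x\in X$. Since $x^{\min}\ge0$,
$$\hat x_i\ge\min\{x_i,1/n\}\qquad\text{for all }x\in X\text{ and all }i.\tag{9}$$

Every $x\in X$ satisfies $S_k(x)\ge S_k(x^{\min})\ge P(k)-1$. Thus every feasible point is within a factor $2$ for the indices $k$ with $P(k)>2$. Let $k_0\in\{0,\dots,n\}$ be largest with $P(k_0)\le2$, where $P(0)=0$. Only the indices $1\le k\le k_0$ remain, and we may assume $k_0\ge1$.

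*Selecting optimal points.* Extend $S_k(x)$ to real $k\in[0,n]$ by linear interpolation, and keep the definition $P(k)=\max_{x\in X}S_k(x)$. Both are convex and nondecreasing in $k$. If $x$ attains $P(k)$ and $k>0$, then its $\lceil k\rceil$-th smallest coordinate is a subgradient at $k$ of the function $k'\mapsto S_{k'}(x)$, and hence of $P$.

We run Newton's method from $k_0$. At step $i$:

1. Put $P_i=P(k_i)$, and stop if $P_i\le1/n$.
2. Let $x^i$ attain $P_i$, and let $\theta_i$ be its $\lceil k_i\rceil$-th smallest coordinate. Stop if $\theta_i\le1/n$.
3. Put $k_{i+1}=k_i-P_i/\theta_i$.

We have $k_{i+1}\ge0$ because $P_i\le k_i\theta_i$. Both $P_i$ and $\theta_i$ are nonincreasing in $i$, and $\theta_0\le P_0\le2$. Each step therefore lowers $k_i$ by at least $1/(2n)$, so the process stops at some index $q$. For $i<q$, the subgradient inequality and nonnegativity give
$$S_k(x^i)\ge\theta_i(k-k_{i+1})^+\qquad(0\le k\le n).\tag{10}$$

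We also claim that
$$S_k(\hat x)\ge\min\{P(k),P_q\}\qquad(k=1,\dots,n).\tag{11}$$
By (9), $S_k(\hat x)\ge\min\{P(k),1/n\}$, which proves (11) when $P_q\le1/n$. Suppose instead that $\theta_q\le1/n$. For $k\ge k_q$, (9) gives $S_k(\hat x)\ge S_{k_q}(\hat x)\ge S_{k_q}(x^q)=P_q$. For $k<k_q$, the $k$-th smallest coordinate of a point attaining $P(k)$ is at most $\theta_q$, by monotonicity of subgradients. Then (9) gives $S_k(\hat x)\ge P(k)$.

*Averaging.* For $i<q$, the chord of $P$ over $[k_{i+1},k_i]$ has slope $s_i=\theta_i(1-P_{i+1}/P_i)$. Put $s_q=0$. By convexity, the weights $\pi_i=(s_i-s_{i+1})/\theta_i$ are nonnegative. For integers $1\le k\le k_0$, (10) and (11) give
$$S_k(\hat x)+\sum_{i<q}\pi_iS_k(x^i)\ \ge\ \min\{P(k),P_q\}+\sum_{i<q}(s_i-s_{i+1})(k-k_{i+1})^+\ \ge\ P(k).$$
To see the last inequality, note that the middle expression equals $P(k)$ when $k\le k_q$. On $[k_q,k_0]$ it is the linear interpolation of the convex function $P$ at the points $k_i$.

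Let $\beta=1+\sum_{i<q}\pi_i$ and $x=\big(\hat x+\sum_{i<q}\pi_ix^i\big)/\beta$. Then $x\in X$, and the concavity of $S_k$ in $x$ gives $S_k(x)\ge P(k)/\beta$.

It remains to bound $\beta$. If $q=0$, then $\beta=1$. Otherwise, summation by parts gives
$$\beta=1+\Big(1-\frac{P_1}{P_0}\Big)+\sum_{i=1}^{q-1}\Big(1-\frac{P_{i+1}}{P_i}\Big)\Big(1-\frac{\theta_i}{\theta_{i-1}}\Big).$$
Bound the second term and the summand $i=q-1$ by $1$ each. In the remaining summands, all the numbers $P_i,P_{i+1},\theta_{i-1},\theta_i$ lie in $(1/n,2]$. For $\xi,\xi'\ge0$, the AM–GM inequality gives
$$(1-e^{-\xi})(1-e^{-\xi'})\le\big(1-e^{-(\xi+\xi')/2}\big)^2\le\kappa\,\frac{\xi+\xi'}2.$$
Apply this with $\xi=\ln(P_i/P_{i+1})$ and $\xi'=\ln(\theta_{i-1}/\theta_i)$. Each of the two resulting sums telescopes to at most $\ln(2n)$. Hence $\beta\le3+\kappa\ln(2n)$.

**Lower bound.** Let $\xi$ attain the maximum that defines $\kappa$, and put $g=e^\xi\approx3.51$. Take groups of sizes $n_j=\lceil g^j\rceil$ for $j=1,\dots,J$, with $J$ as large as possible subject to using at most $n$ agents. Add any remaining agents to group $J$. Then $J=(\ln n)/\xi-O(1)$. Write $n_0=0$ and $C_j=n_1+\dots+n_j$.

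In each group, one agent has offset $0$ and the others have offset $1$. The budgets $b_{ij}=v_{ij}$ say exactly that every $t_j\ge0$. Choose the total rent so that $\sum_jn_jt_j=1$.

Setting $t_1=\dots=t_j=1/C_j$ and all other $t_i=0$ shows that $P(J-j+1)\ge1/C_j$. On the other hand, every feasible $x$ satisfies $S_{J-j+1}(x)\le t_j+\dots+t_J$, by summing over the offset-$0$ agents of groups $j,\dots,J$. A simultaneous $\beta$-approximation therefore has $t_j+\dots+t_J\ge1/(\beta C_j)$ for every $j$. Since the sizes $n_j$ increase,
$$1=\sum_{j=1}^J(n_j-n_{j-1})(t_j+\dots+t_J)\ge\frac1\beta\sum_{j=1}^J\frac{n_j-n_{j-1}}{C_j}.$$
For $2\le j<J$, we have $(n_j-n_{j-1})/C_j=(1-1/g)^2+O(jg^{-j})$, and the other terms are nonnegative. Hence
$$\beta\ge J(1-e^{-\xi})^2-O(1)=\kappa\ln n-O(1).\qquad∎$$
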